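\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{result}[theorem]{Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Noise}{\mathsf{N}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\TAC}{\mathsf{TAC}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

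\title{Faster learning of depth-3 circuits\\ via local Fourier filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We learn polynomial-size depth-3 circuits to inverse-polynomial error from uniform quantum examples in time $n^{O(\log n\sqrt{\log\log n})}$. The previous bound in this model, due to Arunachalam, Dutt, Gheorghiu and de Oliveira, was $n^{O(\log n\log\log n)}$. Faster algorithms were known only with membership queries. Writing $L=\log(s/\varepsilon)$, we obtain:
\begin{enumerate}
\item An agnostic learner for phase states of $s$-term DNF formulas with running time $\poly(n)\,2^{O(L\log(L/\varepsilon)\sqrt{\log L})}$.
\item For every fixed $d\ge3$, a quantum PAC learner for size-$s$ depth-$d$ circuits with running time $\poly(n)\,2^{O(L^{d-1}\sqrt{\log L})}$. The output gate may be a threshold gate.
\end{enumerate}
The bounds are unconditional and require no progress on Mansour's conjecture. They come from a boosting procedure that works on one block of qubits at a time. It projects the block onto a short list of parities, and the list depends on the remaining qubits. We show that such lists can be learned from independent copies of the state.
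\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\paragraph{Learning from quantum examples.}
A uniform quantum example for a Boolean function $f$ is the state $2^{-n/2}\sum_x\ket{x,f(x)}$. A learner holding such states can sample the Fourier spectrum of $f$, but it cannot choose where $f$ is evaluated. Bshouty and Jackson~\cite{BJ} showed that this is enough to learn DNF formulas in polynomial time. Arunachalam, Dutt, Gheorghiu and de Oliveira~\cite{ADGO} moved one layer up. They gave an agnostic learner for phase states of DNFs and derived an $n^{O(\log n\log\log n)}$-time learner for depth-3 circuits. This matched what was then known with membership queries.

\paragraph{The cost of a global Fourier expansion.}
The learner of~\cite{ADGO} collects the large Fourier coefficients of its input one by one. Its running time is therefore set by Mansour's bound~\cite{Man} on the number of coefficients needed to approximate a DNF. That bound contains a $\log\log$ factor in the exponent, and removing it is Mansour's conjecture. Recently Gheorghiu~\cite{Ghe} avoided global Fourier expansions altogether and learned depth-3 circuits in time $n^{O(\log n/\log\log n)}$. His algorithm queries the target on a grid of strongly correlated points, and he leaves open whether independent examples allow the same improvements. We consider the following form of that question.
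\begin{quote}\centering
\emph{Can quantum examples alone beat the running time given by Mansour's bound?}
\end{quote}

\subsection{Main results}

We answer this question affirmatively. In this section $L=\log(s/\varepsilon)$, depths are constant, and we suppress the dependence on the failure probability.

\paragraph{Quantum agnostic boosting with local filters.}
We identify a state with its amplitude function $\psi:\pmo^n\to\mathbb C$. Our main tool learns an operator that preserves the overlap of $\psi$ with an unknown circuit and has small, explicitly computable entries.

\begin{result}\label{res:boost}
Let $d\ge2$. There is $T=2^{O(L^d\sqrt{\log L})}$ and a $\poly(n)T$-time algorithm that, given copies of $\ket\psi$, outputs a classical circuit for a function $Q(x,y)\in[-T,T]$. The operator $(Q\phi)(x)=\E_yQ(x,y)\phi(y)$ is a contraction. For each fixed size-$s$ depth-$d$ circuit $g$, with probability at least $0.9$,
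\[
|\ip{g}{\psi}-\ip{g}{Q\psi}|\le\varepsilon .
\]
\end{result}

See Theorem~\ref{thm:boost} and Corollary~\ref{cor:kernel}. The rows of $Q$ take over the role that parities play in~\cite{ADGO}.

\paragraph{Agnostic learning of DNFs.}
Combining a few rows of $Q$ gives a state whose fidelity with $\ket\psi$ is within $\varepsilon$ of that of the best phase state in the class (Theorem~\ref{thm:agnostic}).

\begin{result}
Phase states of $s$-term DNFs can be learned agnostically in time $\poly(n)\,2^{O(L\log(L/\varepsilon)\sqrt{\log L})}$. For size-$s$ depth-$d$ circuits the time is $\poly(n)\,2^{O(L^d\sqrt{\log L})}$.
\end{result}

The exponent for DNFs in~\cite{ADGO} is $O(L\log(1/\varepsilon)\log L)$. Ours is smaller by a factor of order $\sqrt{\log L}$ whenever $\varepsilon\le1/\log s$. For constant $\varepsilon$ the earlier bound is better.

\paragraph{PAC learning of depth-3 circuits.}
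Our main application is the following (Theorem~\ref{thm:pac}).

\begin{result}\label{res:pac}
Size-$s$ depth-3 circuits can be learned to error $\varepsilon$ from uniform quantum examples in time
\[
\poly(n)\cdot(s/\varepsilon)^{O\left(\log(s/\varepsilon)\sqrt{\log\log(s/\varepsilon)}\right)} .
\]
For depth $d\ge3$ the time is $\poly(n)\,2^{O(L^{d-1}\sqrt{\log L})}$. Both bounds allow a threshold gate at the output, and the hypothesis is a classical circuit.
\end{result}

Table~\ref{tab} compares the bounds. We close only part of the gap between the two access models. In particular, we do not reach $n^{O(\log n)}$, which Mansour's conjecture would give.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
 & Membership queries & \multicolumn{2}{c|}{Quantum examples}\\ \cline{2-4}
 & \cite{Ghe} & \cite{ADGO} & This work\\ \hline
Agnostic DNF & $n^{O(\log n/\log\log n)}$ & $n^{O(\log n\log\log n)}$ & $n^{O(\log n\sqrt{\log\log n})}$\\ \hline
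PAC depth-3 & $n^{O(\log n/\log\log n)}$ & $n^{O(\log n\log\log n)}$ & $n^{O(\log n\sqrt{\log\log n})}$\\ \hline
\end{tabular}
\caption{Running times for $s=\poly(n)$ and $\varepsilon=1/\poly(n)$. In the first row, the query algorithm learns from labels and the quantum algorithms learn from copies of a state.}
\label{tab}
\end{table}

\subsection{Prior works and obstacles}

\subsubsection{In the quantum setting}

The direct way to speed up~\cite{ADGO} is to prove sharper Fourier concentration. Such bounds are known when each variable occurs in few terms; see~\cite{LT}, and \cite[Section 1.4]{Ghe} for recent work. For general formulas they still give $n^{O(\log n\log\log n)}$.

One might hope that the inverse-polynomial error needed for depth 3 is an easier case. A product construction suggests otherwise. Take a CNF of constant density and form the AND of $r=\Theta(\log s)$ copies on disjoint variables. The normalized spectrum of the result is the $r$-fold product of the original one. Concentration on $N$ coefficients at inverse-polynomial error thus forces the original CNF to concentrate on $N^{O(1/r)}$ coefficients at constant error. We therefore change the algorithm instead.

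\subsubsection{In the classical setting}

The work closest to ours is~\cite{Ghe}. It splits the variables into random blocks, reconstructs the function one block at a time, and adds up the losses in correlation with a single fixed circuit. We use the same outer argument.

The step for one block does not transfer. It requires many labels on one restriction of the function. Measuring the other qubits of a quantum example yields one copy of a random restriction, and the same restriction essentially never appears again. Our contribution is a way to learn, across different restrictions, which parities matter on each of them.

Two further ingredients have clear ancestors. Lemma~\ref{lem:shadow} counts the nonzero derivatives of a mildly restricted CNF. It is analogous to the count of useful terms by Lovett, Wu and Zhang~\cite{LWZ}. Its proof adapts a clause-by-clause argument of Chukhin, as presented by Li and Zhong~\cite[Lemma 3.1]{LZ}. The iteration in Lemma~\ref{lem:weak} follows the boosting proofs of dense model and regularity theorems~\cite{TTV}.

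\subsection{Technical overview}

\paragraph{High-level idea.}
Think of a CNF $g$ of width about $W$ and an accuracy of $2^{-t}$. For depth 3, both $W$ and $t$ are $\Theta(\log n)$. Split the variables into $W$ random blocks. Once the variables outside a block are fixed to a string $z$, the function $g$ typically has degree $O(t)$ and few nonzero Fourier coefficients.

Suppose we could compute from $z$ a list of $2^{O(tM)}$ parities containing the relevant ones. We could then project the block onto this list, controlled on $z$. We call such a projection a \emph{filter}. The product of the $W$ filters has an explicit kernel bounded by $2^{O(WtM)}$.

\paragraph{Learning the lists.}
The list is a function of $z$ that may be as complicated as $g$ itself. To simplify it, we cut each parity into $M$ pieces of $O(t/M)$ variables and learn lists of pieces.

Now free a further $M/W$ fraction of the variables. By Lemma~\ref{lem:shadow}, the expected number of pieces that can be relevant to $g$ is still only $2^{O(t)}$. A short list can therefore be predicted from a copy of $z$ with noise rate $M/W$. This noise reduces the degree of the prediction problem from $Wt$ to $Wt/M$, and at that degree a Fourier method solves it in time $W^{O(Wt/M)}$.

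Each list is a classical object, and applying it uses no further copies of the state. So the cost of learning the lists is not compounded over the blocks. The total cost is polynomial in $2^{WtM}$ and $W^{Wt/M}$, and we take $M\approx\sqrt{\log W}$.

\paragraph{Where quantum access enters.}
Measuring a block in the Hadamard basis and the other qubits in the computational basis gives a training pair: a string $z$ and a parity. We also need the large Fourier coefficients of the distribution of these pairs. We damp the high-degree part of the state and show that each such coefficient lies inside the union of two ordinary Fourier samples.

\subsection{Outlook}

\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{The remaining factor.} Can depth-3 circuits be learned from quantum examples in time $n^{O(\log n)}$, or as fast as with queries? One would like to learn the lists by a recursive call. We do not know how to prepare a suitable state for that call.
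\item \textbf{Constant error.} Are DNF phase states agnostically learnable in polynomial time for constant $\varepsilon$? The analogue with membership queries holds~\cite{Ghe}.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

Logarithms are to base two. A function $\psi:\pmo^n\to\mathbb C$ stands for the vector $\ket\psi=2^{-n/2}\sum_x\psi(x)\ket x$. Accordingly, $\ip\phi\psi=\E_x\overline{\phi(x)}\psi(x)$ and $\|\psi\|^2=\ip\psi\psi$. A $\pmo$-valued function stands for its phase state.

\paragraph{Fourier analysis.}
Let $\chi_S(x)=\prod_{j\in S}x_j$ and $\widehat\psi(S)=\ip{\chi_S}\psi$. The \emph{spectral norm} of $\psi$ is $\sum_S|\widehat\psi(S)|$. The noise operator $\Noise_\beta$ multiplies $\widehat\psi(S)$ by $(1-\beta)^{|S|}$. We use two other descriptions of it:
\[
\Noise_\beta=\E_R\Av_R,\qquad (\Noise_\beta\psi)(x)=\E_v\psi(x\odot v).
\]
Here $R$ contains each coordinate independently with probability $\beta$, and $\Av_R$ averages over the coordinates in $R$. The signs $v_j$ are independently $-1$ with probability $\beta/2$, and $\odot$ is the coordinatewise product. We write $\clip_a(u)=\min(a,\max(0,u))$ and $\Gamma_a(u)=\int_0^u\clip_a$. The function $\Gamma_a$ is nonnegative and has a 1-Lipschitz derivative.

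\paragraph{Local coefficients and filters.}
For a block $A\subseteq[n]$, write $x=(y,z)$ with $y\in\pmo^A$ and $z\in\pmo^{\bar A}$, and expand
\[
\psi(y,z)=\sum_{J\subseteq A}\psi_J(z)\chi_J(y).
\]
A \emph{filter on $A$} is given by families $\cJ(z)$ of subsets of $A$. It keeps $\psi_J(z)$ when $J\in\cJ(z)$ and replaces it by zero otherwise. Every filter is an orthogonal projection.

\paragraph{Restrictions and shadows.}
A restriction $\rho\sim\cR_p$ independently leaves each variable free with probability $p$ and otherwise gives it a uniform value. The restricted function is $g_\rho$. The \emph{shadow} of $g$ is
\[
\Sh(g)=\{P: P\subseteq S\text{ for some }S\text{ with }\widehat g(S)\ne0\},
\]
and $\Sh_\ell(g)$ consists of its members of size at most $\ell$. Restricting a function can only shrink its shadow. The shadow of a linear combination lies in the union of the shadows.

\subsection{Concept classes}

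A depth-$d$ circuit has $d$ alternating layers of unbounded fan-in AND and OR gates above the literals. Its size is its number of gates. Circuits are $\pmo$-valued, except that a CNF denotes its $\{0,1\}$-valued indicator. The class $\TAC^0_d(s)$ consists of functions that test whether at least a given number of $m\le s$ depth-$d$ circuits, each of size at most $s$, accept. It contains all size-$s$ circuits of depth $d+1$. Implicit constants may depend on $d$, and we assume $s\ge2$.

We use two known results.

\begin{fact}[Tal~\cite{Tal}]\label{fact:tal}
For $d\ge2$ there is $V=O(\log^{d-1}s)$ such that every depth-$d$ circuit $g$ of size at most $s$ satisfies, for all integers $a\ge0$,
\[
\sum_{|S|\ge a}\widehat g(S)^2\le2\cdot2^{-a/V},\qquad \sum_{|S|=a}|\widehat g(S)|\le V^a .
\]
\end{fact}

\begin{fact}[H\aa stad~\cite{Has}, in the form given in~\cite{Tal}]\label{fact:switch}
Consider at most $s$ depth-2 circuits of bottom fan-in at most $w$, restricted by $\rho\sim\cR_p$. Except with probability $s(24pw)^h$, there is a decision tree of depth at most $h$ such that, at each of its leaves, each restricted circuit has a decision tree of depth at most $\lceil\log(2s)\rceil$.
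\end{fact}

\subsection{Learning models}

\paragraph{PAC and agnostic learning.}
A quantum PAC learner receives uniform quantum examples of $f$. With probability $1-\delta$ it must output a hypothesis that agrees with $f$ on a $1-\varepsilon$ fraction of inputs. An agnostic learner for a class $\mathcal C$ receives copies of an arbitrary pure state $\ket\psi$. With probability $1-\delta$ it must output a preparation circuit for a state whose fidelity with $\ket\psi$ is at least $\opt-\varepsilon$, where $\opt=\max_{g\in\mathcal C}|\ip g\psi|^2$. As in~\cite{ADGO}, both may be improper.

\paragraph{Sources.}
We never renormalize intermediate vectors. A \emph{source} for $\psi$, where $\|\psi\|\le1$, is a procedure that reports success with probability $\|\psi\|^2$ and then outputs $\ket\psi/\|\psi\|$. Applying Hadamard gates on $A$ and measuring returns $(z,J)$ with unconditional probability $2^{-|\bar A|}|\psi_J(z)|^2$. For $A=[n]$ this is Fourier sampling.

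Let $m(z,J)\in\mathbb C$ with $|m|\le1$ be computed by a circuit. A source for $\psi$ gives a source for the function with local coefficients $m(z,J)\psi_J(z)$: apply Hadamard gates on $A$, rotate an ancilla according to $m$, postselect on it, and undo the Hadamard gates. This makes one call to the original source. In particular, we can apply filters, noise operators and pointwise multipliers.

Below, ``with high probability'' means that the failure probability can be reduced to any $\delta_0$ at a cost polynomial in $\log(1/\delta_0)$. We choose $\delta_0$ small enough for a union bound over all steps. Rounding errors in rotations are absorbed in the same way. All estimates are empirical means of bounded variables, with a failed call to a source counted as zero.

\section{Quantum agnostic boosting with local filters}

The boosting theorem needs only three properties of the comparison function. We verify them for circuits in Section~\ref{sec:tame}. Throughout this section, $W\ge16$ and $t$ are integers with $\log W\le t\le W$.

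\begin{definition}[Tame function]
A function $g:\pmo^n\to[-1,1]$ is \emph{$(W,t)$-tame} if the following hold.
\begin{itemize}
\item[(T1)] It depends on at most $2^W$ variables, and $\sum_S(1+1/W)^{|S|}\widehat g(S)^2\le2^t$.
\item[(T2)] If $g',g''$ are restrictions of $g$ with the same free variables, then $\sum_{|S|\le a}|\widehat{g'g''}(S)|\le W^a$ for every integer $a\ge1$.
\item[(T3)] For all integers $1\le u\le\log W$ and $\ell\ge1$, we have $\E_{\rho\sim\cR_{u/W}}|\Sh_\ell(g_\rho)|\le2^{t+u\ell}$.
\end{itemize}
\end{definition}

\begin{theorem}[Boosting with local filters]\label{thm:boost}
There are $T=2^{O(Wt\sqrt{\log W})}$ and an algorithm that, given a source for $\psi$, uses $\poly(n)T$ gates and calls to the source. It outputs a classical circuit of size $\poly(n)T$ for a function $Q:\pmo^n\times\pmo^n\to[-T,T]$. The operator $(Q\phi)(x)=\E_yQ(x,y)\phi(y)$ has norm at most $1$. For each fixed $(W,t)$-tame $g$, with probability at least $0.9$,
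\[
|\ip g{\psi-Q\psi}|\le2^{-t}.
\]
\end{theorem}

\subsection{Parameters and useful lemmas}

We make no attempt to optimize constants. Set
\begin{gather*}
M=\lceil\sqrt{\log W}\rceil,\quad \ell=\lceil10t/M\rceil,\quad \beta=M/W,\quad k=\lceil64t/\beta\rceil,\quad K=8Wt,\quad\gamma=1/(2K),\\
\eta=2^{-3t},\quad N=2^{26t},\quad\kappa=2^{-42t-3},\quad\theta=\frac{\kappa^2}{2N},\quad\sigma=\frac{\kappa^2}{8\cdot4^{W\ell}W^{2k}} .
\end{gather*}
Note that $t\ge4$, that $M+1\le\log W$, that $10t\le M\ell\le11t$, and that $1/\sigma$ is an integer. The two scales that matter are
\[
1/\theta=2^{O(t)},\qquad 1/\sigma=2^{O(Wt\sqrt{\log W})}.
\]
The first controls the length of a list, and the second the time needed to learn it. We call a time or size bound \emph{feasible} if it is $\poly(n)\,2^{O(Wt\sqrt{\log W})}$.

A block $A$ is \emph{good for $g$} if
\begin{itemize}
\item[(G1)] $\sum_{S:|S\cap A|>M\ell}\widehat g(S)^2\le\eta^2$, and
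\item[(G2)] $\E_\rho|\Sh_\ell(g_\rho)|\le N$, where $\rho$ leaves $A$ free and is distributed as $\cR_\beta$ on $\bar A$.
\end{itemize}

\begin{lemma}\label{lem:good}
Let $g$ be tame. Assign each variable independently and uniformly to one of $W$ blocks. With probability at least $0.99$, all blocks are good for $g$.
\end{lemma}

\begin{proof}
Fix a block $A$. We have $\E_A2^{|S\cap A|}=(1+1/W)^{|S|}$. By (T1), the left side of (G1) therefore has mean at most $2^{t-M\ell}\le2^{-9t}$.

After averaging over $A$, the restriction in (G2) is distributed as $\cR_p$ for some $p\le(M+1)/W$. Shadows shrink under further restriction. So (T3) bounds the mean of the left side of (G2) by $2^{t+(M+1)\ell}\le2^{23t}$.

By Markov's inequality each condition fails with probability at most $2^{-3t}$. Finally, $2W2^{-3t}<0.01$.
\end{proof}

The vectors we meet may have high degree. The next lemma damps them while keeping part of their overlap with $g$.

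\begin{lemma}[Damping]\label{lem:damp}
Suppose $g$ is tame, $\|e\|\le1$ and $|\ip ge|\ge\eta$. Then $|\ip g{\Noise_\gamma^ie}|\ge2^{-8t}$ for some $1\le i\le4t$.
\end{lemma}

\begin{proof}
By (T1), the part of $g$ above degree $K$ has squared norm at most $2^{t-K/W}=2^{-7t}\le(\eta/4)^2$. The operator $I-\Noise_\gamma$ is a contraction, and its eigenvalues up to degree $K$ are at most $\gamma K=1/2$. Hence
\[
\|(I-\Noise_\gamma)^{4t}g\|\le2^{-4t}+\eta/4\le\eta/2 .
\]
Expanding the power gives $\sum_{i=1}^{4t}\binom{4t}i|\ip g{\Noise_\gamma^ie}|\ge\eta/2$. One of these overlaps is thus at least $\eta2^{-4t-1}\ge2^{-8t}$.
\end{proof}

A \emph{piece map} on a block $A$ is a polynomial-time computable map $\pi$ with $\pi(J)\subseteq J$ and $|\pi(J)|\le\ell$ for all $J\subseteq A$. Given $A$ and $\pi$, define
\[
\mu_\phi(z,P)=\sum_{J:\pi(J)=P}|\phi_J(z)|^2 .
\]
This is the density of the outcome $(z,\pi(J))$ when $\phi$ is measured, and $\sum_P\E_z\mu_\phi(z,P)=\|\phi\|^2$. For a damped vector, we can find the large low-degree Fourier coefficients of this density.

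\begin{lemma}[Large coefficients of the density]\label{lem:heavy}
Suppose we have a source for $e$, and let $\phi=\Noise_\gamma^ie$ with $1\le i\le4t$. In feasible time we can list a family of sets that, with high probability, contains every $S\subseteq\bar A$ with $|S|\le2k$ such that $|\E_z\mu_\phi(z,P)\chi_S(z)|\ge\sigma$ for some $P$.
\end{lemma}

\begin{proof}
Fix such $S$ and $P$. Let $\phi'$ keep the Fourier coefficients $\widehat\phi(U)$ with $\pi(U\cap A)=P$, so that $\mu_\phi(z,P)=\E_y|\phi'(y,z)|^2$. For $S'\subseteq S$ put $\alpha(S')=\sum_{U:U\cap S=S'}|\widehat\phi(U)|^2\le1$. By Cauchy--Schwarz,
\[
\sigma\le\big|\E|\phi'|^2\chi_S\big|\le\sum_U|\widehat\phi(U)|\,|\widehat\phi(U\triangle S)|\le\sum_{S'\subseteq S}\sqrt{\alpha(S')\,\alpha(S\setminus S')}.
\]
So for some $S'$, both $\alpha(S')$ and $\alpha(S\setminus S')$ are at least $\alpha_0=\sigma^22^{-4k}$.

Let $K'=\lceil K\ln(2/\alpha_0)\rceil$. Since $t\le W$, we have $K'=W^{O(1)}$. The Fourier weight of $\phi$ above degree $K'$ is at most $(1-\gamma)^{2K'}\le\alpha_0/2$. A Fourier sample of $\phi$ therefore has size at most $K'$ and contains $S'$ with probability at least $\alpha_0/2$. The same holds for $S\setminus S'$.

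Draw $O((n+\log(1/\delta_0))/\alpha_0)$ samples and keep those of size at most $K'$. By a union bound, with probability $1-\delta_0$ every required $S$ lies in the union of two kept samples. For each pair of samples, list all subsets of their union of size at most $2k$. There are at most $(2K'+1)^{2k}=W^{O(k)}$ of them, which is feasible.
\end{proof}

\subsection{Algorithm}

For $a\in[M]$, let $\pi_a(J)$ consist of the elements of $J$ whose ranks in increasing order lie in $\{(a-1)\ell+1,\dots,a\ell\}$. This set may be empty. A set $J$ with $|J|\le M\ell$ is the union of its $M$ pieces.

Given a block, a piece map $\pi$ and lists $\cL(z)$, let $\Pi_\cL$ be the filter that keeps $(z,J)$ exactly when $\pi(J)\in\cL(z)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Boosting with local filters}

\smallskip
\textbf{Input:} $W$, $t$ and a source for $\psi$.
\begin{enumerate}
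\item Assign the variables independently and uniformly to blocks $A_1,\dots,A_W$. Set $\varphi=\psi$.
\item For $b=1,\dots,W$:
\begin{enumerate}
\item Apply to $\varphi$ the filter on $A_b$ that keeps the sets $J$ with $|J|\le M\ell$.
\item For $a=1,\dots,M$, learn lists $\cL_{b,a}$ by Lemma~\ref{lem:lists}, using the vector $\varphi$, the block $A_b$ and the piece map $\pi_a$. Then replace $\varphi$ by $\Pi_{\cL_{b,a}}\varphi$.
\end{enumerate}
\item Output the kernel $Q$ of the product of all these filters, given by~\eqref{eq:kernel}.
\end{enumerate}
\end{minipage}}
\end{center}

To replace $\varphi$ means to append a filter to its source. In the next two subsections we fix a block $A$ and a piece map $\pi$.

\subsection{Weak learning}

The weak learner looks for a piece $P$ and a set of strings $z$ on which $P$ is observed with density above $\theta$. We first show that overlap with a tame function produces a low-degree witness for such a set. The saving in the running time comes from this lemma: the degree $k$ is $O(Wt/M)$, while $\theta$ remains $2^{-O(t)}$.

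\begin{lemma}[Low-degree witness]\label{lem:witness}
Suppose $g$ is tame, $A$ is good for $g$, $\|\phi\|\le1$ and $|\ip g\phi|\ge2^{-8t}$. Then there are a set $P$ and a nonnegative polynomial $q(z)$, of degree at most $2k$ and spectral norm at most $1$, such that
\[
\E_z[(\mu_\phi(z,P)-\theta)\,q(z)]\ge4\sigma .
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_\phi$. For a function $H(z,P)$ write $\int H=\sum_P\E_zH(z,P)$, where $P$ ranges over subsets of $A$ of size at most $\ell$. Thus $\int\mu\le1$. Operators below act on the variable $z$. Define
\[
G(z,P)=\sum_{J:\,P\subseteq J\subseteq A}g_J(z)^2\in[0,1].
\]

\emph{Step 1: removing large values of $\mu$.}
Group the terms of $\ip g\phi=\E_z\sum_Jg_J(z)\phi_J(z)$ according to $\pi(J)$. Since $\pi(J)\subseteq J$, Cauchy--Schwarz gives $\int\sqrt{\mu G}\ge2^{-8t}$. Where $\mu>2^{16t+2}$, we have $\sqrt{\mu G}\le2^{-8t-1}\mu$. Hence $\nu=\mu\cdot\one[\mu\le2^{16t+2}]$ satisfies
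\[
\int\sqrt{\nu G}\ge2^{-8t-1},\qquad\int\nu\le1,\qquad\int\nu^2\le2^{16t+2}.
\]

\emph{Step 2: adding noise.}
Let $R\subseteq\bar A$ contain each coordinate independently with probability $\beta$. Let $\rho$ fix the variables outside $A\cup R$ according to $z$. Then $(\Av_RG)(z,P)>0$ exactly when $P\in\Sh(g_\rho)$. By (G2),
\begin{equation}\label{eq:support}
\E_R\int\one[\Av_RG>0]\le N .
\end{equation}
Two applications of Cauchy--Schwarz give
\[
2^{-8t-1}\le\E_R\int\sqrt{\Av_R\nu\cdot\Av_RG}
\le\sqrt N\Big(\E_R\int\Av_R\nu\cdot\Av_RG\Big)^{1/2}
=\sqrt N\Big(\int\nu\,\Noise_\beta G\Big)^{1/2}.
\]
Therefore $\int\nu\,\Noise_\beta G\ge2^{-42t-2}=2\kappa$.

\emph{Step 3: truncating.}
Let $F(\cdot,P)$ be the part of $\Noise_\beta G(\cdot,P)$ of degree at most $k$. Since $G^2\le\one[\Av_RG>0]$ for every $R$, inequality~\eqref{eq:support} gives $\int F^2\le\int G^2\le N$. Moreover,
\[
\Big|\int\nu\,(\Noise_\beta G-F)\Big|\le2^{8t+1}(1-\beta)^k\sqrt N\le2^{21t+1-64t}\le\kappa .
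\]
So $\int\nu F\ge\kappa$. By Cauchy--Schwarz, $\int\mu F^2\ge\int\nu F^2\ge\kappa^2$. Since $\theta N=\kappa^2/2$, we conclude that
\[
\int(\mu-\theta)F^2\ge\kappa^2/2 .
\]
The function $F(\cdot,P)$ vanishes unless $g$ depends on every variable in $P$. By (T1), at most $(2^W+1)^\ell\le4^{W\ell}$ sets $P$ contribute. Fix one with $\E_z[(\mu-\theta)F^2]\ge\kappa^24^{-W\ell}/2$.

\emph{Step 4: the spectral norm.}
Take independent uniform $u,u'\in\pmo^P$ and $y\in\pmo^{A\setminus P}$. Parseval's identity gives
\[
G(z,P)=\E_{u,u',y}\big[\chi_P(u)\chi_P(u')\,g(u,y,z)\,g(u',y,z)\big].
\]
Thus $G(\cdot,P)$ is an average of signed products of two restrictions of $g$. By (T2), $F(\cdot,P)$ has spectral norm at most $W^k$. The spectral norm is submultiplicative, so $q=F(\cdot,P)^2/W^{2k}$ has all the required properties.
\end{proof}

The witness depends on $g$ and is used only in the analysis. We now find an explicit set. A \emph{cell} is a pair $(E,P)$, where $E\subseteq\pmo^{\bar A}$ is given by a circuit and $P\subseteq A$. Its \emph{score} for a vector $e$ is
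\[
\E_z[(\mu_e(z,P)-\theta)\one_E(z)].
\]
We can estimate a score by measuring $e$ and by sampling uniform strings $z$.

\begin{lemma}[Weak learner]\label{lem:weak}
There is a feasible-time algorithm that, given a source for $e$, returns either a cell or ``none''. The size of the cell has a feasible bound that does not depend on the source. With high probability:
\begin{enumerate}
\item A returned cell has score at least $\sigma/16$.
\item A cell is returned if $|\ip ge|\ge\eta$ for some tame $g$ for which $A$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
We generate a feasible number of candidate cells and estimate their scores to within $\sigma/16$. We return one whose estimate is at least $\sigma/8$, if there is one. This gives item 1. For item 2, it suffices to generate a candidate of score at least $\sigma/4$.

By Lemmas~\ref{lem:damp} and~\ref{lem:witness}, there are $i\in[4t]$, a set $P$ and a witness $q$ for $\phi=\Noise_\gamma^ie$. Write $\mu(z)=\mu_\phi(z,P)$. Since $0\le q\le1$, we have $\E\mu\ge4\sigma$. So $P$ appears with high probability among feasibly many measurements of $\phi$. We run the procedure below for every $i$ and every observed $P$, abandoning a run if a search in it fails. We analyze the run with the correct pair.

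\emph{Building a polynomial.}
Start with $h=0$ and repeat the following $\sigma^{-2}$ times. Put $u=\clip_\theta(h)$. Find a set $S$ and a sign $c\in\pmo$ with $c\,(\widehat\mu(S)-\widehat u(S))\ge2\sigma$, and add $c\sigma\chi_S$ to $h$.

To see that the search succeeds, note that $u\le\theta$ and $q\ge0$. Hence $\E[(\mu-u)q]\ge4\sigma$. By the bounds on the degree and spectral norm of $q$, some $S$ with $|S|\le2k$ has $|\widehat\mu(S)-\widehat u(S)|\ge4\sigma$. Either $|\widehat\mu(S)|\ge2\sigma$ or $|\widehat u(S)|\ge2\sigma$. In the first case, Lemma~\ref{lem:heavy} lists $S$. In the second, Fourier sampling of $u$ lists $S$; we have a source for $u$ because it is explicit and bounded by $1$. Estimate $\widehat\mu-\widehat u$ to within $\sigma$ on all listed sets, and choose one whose estimate has magnitude at least $3\sigma$.

\emph{Choosing a level set.}
Let $\Phi(h)=\E[\mu h-\Gamma_\theta(h)]$. Each update raises $\Phi$ by at least $2\sigma^2-\sigma^2/2\ge\sigma^2$. So at the end $\Phi(h)\ge1$. With $h_+=\max(h,0)$, we have $\Gamma_\theta(h)\ge\theta h_+-1/2$ and $\mu h\le\mu h_+$. It follows that
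\[
\E[(\mu-\theta)h_+]\ge1/2 .
\]
The values of $h$ are multiples of $\sigma$ of magnitude at most $1/\sigma$. Thus $h_+=\sigma\sum_{j=1}^{\sigma^{-2}}\one_{E_j}$, where $E_j=\{h\ge j\sigma\}$. For some $j$, therefore,
\begin{equation}\label{eq:level}
\E[(\mu-\theta)\one_{E_j}]\ge\sigma/2 .
\end{equation}

\emph{Undoing the damping.}
We have $\phi_J=(1-\gamma)^{i|J|}\Noise_\gamma^ie_J$, where the noise on the right acts on $z$. By convexity, $\mu(z)\le\E_v\mu_e(z\odot v,P)$, where $v$ is the random shift describing $\Noise_\gamma^i$. By~\eqref{eq:level}, the cell $(E_j\odot v,P)$ has expected score at least $\sigma/2$ for $e$. A score is at most $1$, so this score is at least $\sigma/4$ with probability at least $\sigma/4$.

Our candidates are the cells $(E_j\odot v,P)$ for all $j$ and feasibly many sampled $v$. Each is a threshold of a sum of $\sigma^{-2}$ signed parities, which gives the size bound.
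\end{proof}

\subsection{Structure learning}

We now boost the weak learner. As in~\cite{ADGO}, we project away what has been found and continue with the residual. The number of rounds may be of order $1/\sigma$. However, a typical $z$ lies in only $2^{O(t)}$ of the chosen cells.

\begin{lemma}[Learning lists]\label{lem:lists}
Let $\Lambda=1/(\theta\eta^2)=2^{O(t)}$. Given a source for $\varphi$, in feasible time we can construct a feasible-size circuit that maps $z$ to a list $\cL(z)$ of at most $\Lambda$ sets. With high probability,
\[
|\ip g{\varphi-\Pi_\cL\varphi}|\le2\eta
\]
for every tame $g$ for which $A$ is good.
\end{lemma}

\begin{proof}
Begin with all lists empty. Run Lemma~\ref{lem:weak} on $e=\varphi-\Pi_\cL\varphi$. If it returns $(E,P)$, add $P$ to $\cL(z)$ for all $z\in E$ and repeat.

Such a round lowers $\|e\|^2$ by
\[
\E_z[\mu_e(z,P)\one_E(z)]\ge\theta\Pr_z[z\in E]+\sigma/16 .
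\]
Since $\|\varphi\|\le1$, at most $16/\sigma$ cells are added, and $\E_z|\cL(z)|\le1/\theta$. When the weak learner returns ``none'', we have $|\ip ge|<\eta$ for all $g$ as in the statement.

Finally, empty every list that has more than $\Lambda$ entries. By Markov's inequality this affects at most an $\eta^2$ fraction of the strings $z$. Since $|g|\le1$, Cauchy--Schwarz shows that $\ip g{\Pi_\cL\varphi}$ changes by at most $\eta$. The circuit computes $\cL(z)$ by testing $z$ against every stored cell.
\end{proof}

\subsection{Overall correctness and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Run Algorithm 1, cutting off every loop at its stated bound. Let $\Pi_b$ be the product of the filters applied on $A_b$. It is itself a filter, with families
\[
\cJ_b(z)=\{J\subseteq A_b:\ |J|\le M\ell\text{ and }\pi_a(J)\in\cL_{b,a}(z)\text{ for all }a\in[M]\}.
\]
A member of $\cJ_b(z)$ is determined by its pieces. So $|\cJ_b(z)|\le\Lambda^M$, and we can enumerate $\cJ_b(z)$ in feasible time. The operator $Q=\Pi_W\cdots\Pi_1$ is a product of projections and has norm at most $1$.

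\emph{The kernel.}
Write $x_b$ for the part of $x$ in $A_b$. The filter $\Pi_b$ acts by
\[
(\Pi_b\phi)(x_b,z)=\E_{y_b}\sum_{J\in\cJ_b(z)}\chi_J(x_b)\chi_J(y_b)\,\phi(y_b,z).
\]
Substituting this for $b=W,W-1,\dots,1$ replaces each block of $x$ exactly once. Hence $Q$ has kernel
\begin{equation}\label{eq:kernel}
Q(x,y)=\prod_{b=1}^W\ \sum_{J\in\cJ_b(x_1,\dots,x_{b-1},\,y_{b+1},\dots,y_W)}\chi_J(x_b)\chi_J(y_b).
\end{equation}
It has a feasible-size circuit, and $|Q(x,y)|\le\Lambda^{MW}=2^{O(Wt\sqrt{\log W})}$.

\emph{The overlap.}
Fix a tame $g$. By Lemma~\ref{lem:good} and a union bound, with probability at least $0.9$ all blocks are good and all calls to Lemma~\ref{lem:lists} succeed. By (G1), step 2(a) changes $\ip g\varphi$ by at most $\eta$. Each filter in step 2(b) changes it by at most $2\eta$. Summing over all filters,
\[
|\ip g{\psi-Q\psi}|\le W(2M+1)\eta\le W^2\eta\le2^{-t}.
\]

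\emph{The cost.}
There are $WM$ calls to Lemma~\ref{lem:lists}. A call to the source for $\varphi$ consists of one call to the source for $\psi$, followed by at most $W(M+1)$ filters of feasible size. All guarantees were stated for unnormalized vectors, so we never repeat a call until its postselections succeed. The total cost is feasible.
\end{proof}

\section{Learning algorithms}

\subsection{Constant-depth circuits are tame}\label{sec:tame}

Property (T3) concerns restrictions that leave more variables free than the switching lemma permits. We begin with CNFs.

\begin{lemma}[Shadows of restricted CNFs]\label{lem:shadow}
Let $c$ be a CNF of width at most $w$, and let $0<p\le1/2$. Then for every $\ell\ge0$,
\[
\E_{\rho\sim\cR_p}|\Sh_\ell(c_\rho)|\le \exp(12pw\ell).
\]
\end{lemma}

\begin{proof}
Put $\zeta=\exp(-12pw)$ and $Z(h)=\sum_{P\in\Sh(h)}\zeta^{|P|}$. It suffices to prove $\E_\rho Z(c_\rho)\le1$. This holds for the empty CNF. We show that passing from $c$ to $c'=c\wedge C$, for a nontautological clause $C$ of width at most $w$, cannot increase the expectation.

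If $\rho$ satisfies $C$, then $Z(c'_\rho)=Z(c_\rho)$. If $\rho$ falsifies $C$, then $Z(c'_\rho)=0$. Otherwise $C$ has a nonempty set $X$ of free variables. Let $\bar\rho$ extend $\rho$ by the assignment to $X$ that falsifies $C$, and let $v$ be the indicator of that assignment. Then
\[
c'_\rho=c_\rho-v\cdot c_{\bar\rho}.
\]
Consider a set $P\in\Sh(c'_\rho)\setminus\Sh(c_\rho)$. It lies in $\Sh(v\cdot c_{\bar\rho})$, so $P\setminus X\in\Sh(c_{\bar\rho})$. It also meets $X$, because $\Sh(c_{\bar\rho})\subseteq\Sh(c_\rho)$. Therefore
\[
Z(c'_\rho)\le Z(c_\rho)+\big((1+\zeta)^{|X|}-1\big)Z(c_{\bar\rho}).
\]
The pair $(\bar\rho,X)$ determines $\rho$. Moreover $\Pr[\rho]=\lambda^{|X|}\Pr[\bar\rho]$, where $\lambda=2p/(1-p)\le4p$. Summing over $X$ for each $\bar\rho$ gives
\[
\E Z(c'_\rho)-\E Z(c_\rho)\le\big((1+\lambda+\lambda\zeta)^w-(1+\lambda)^w-1\big)\sum_{\bar\rho\text{ falsifies }C}\Pr[\bar\rho]\,Z(c_{\bar\rho}).
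\]
The term $-1$ accounts for the restrictions that falsify $C$. By the mean value theorem,
\[
(1+\lambda+\lambda\zeta)^w-(1+\lambda)^w\le w\lambda\zeta(1+2\lambda)^w\le\zeta\exp(3\lambda w)\le1 .
\]
So the expectation does not increase.
\end{proof}

\begin{lemma}\label{lem:tame}
For each $d\ge2$ and every sufficiently large integer constant $C$, the following holds. Let $g$ be a depth-$d$ circuit of size at most $s$ and bottom fan-in at most $w$, where $w\ge\log(2s)$ is an integer. Let $W=(Cw)^{d-1}$. Then $g$ is $(W,t)$-tame whenever
\[
\log W+(d-2)\log(2s+1)\le t\le W .
\]
\end{lemma}

\begin{proof}
Let $V\ge1$ be the parameter of Fact~\ref{fact:tal} for size $2s$. Take $C\ge96$ large enough that $W\ge18V$ and $\log W\le Cw/2$.

\emph{(T1).} The circuit reads at most $sw\le2^W$ variables. By the tail bound, the sum in (T1) is at most
\[
2\sum_{a\ge0}(1+1/W)^a2^{-a/V}\le2\sum_{a\ge0}\exp(-a/(2V))\le6V\le2^t .
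\]

\emph{(T2).} Write $g=\pm(2c-1)$, where $c$ is the indicator of a depth-$d$ circuit with an AND gate on top. Then $g'g''=4c'c''-2c'-2c''+1$. The product $c'c''$ is the indicator of a depth-$d$ circuit of size at most $2s$. Fact~\ref{fact:tal} bounds the sum in (T2) by $9(a+1)V^a\le W^a$.

\emph{(T3).} Let $p_0=1/(96w)$. Suppose $d\ge3$, and apply Fact~\ref{fact:switch} with $p=p_0$ to the depth-2 subcircuits. The least depth $h^*$ of the resulting common tree satisfies $\Pr[h^*>h]\le s4^{-h}$. So its expected number of leaves is at most
\[
\E2^{h^*}=1+\sum_{h\ge0}2^h\Pr[h^*>h]\le2s+1 .
\]
At each leaf, every depth-2 subcircuit can be written with width $w$ in either normal form, and we merge it into the layer above. The restricted indicator is thus a sum over leaves of a conjunction of literals times the indicator of a depth-$(d-1)$ circuit. These circuits again have bottom fan-in at most $w$ and at most $s$ gates above the bottom layer.

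Apply this step $d-2$ times in all, each time to every summand and with a fresh restriction. A conjunction of literals times a width-$w$ CNF is a width-$w$ CNF. A conjunction times a width-$w$ DNF is a difference of two such CNFs. Hence, under $\cR_{p_0^{d-2}}$, the function $g$ becomes a linear combination of width-$w$ CNFs whose expected number is at most $3(2s+1)^{d-2}\le2^t$. This also holds for $d=2$, where no step is needed.

To reach $\cR_{u/W}$, apply a last independent restriction with parameter
\[
p=\frac{u}{Wp_0^{d-2}}\le\frac u{Cw}\le\frac12 .
\]
By Lemma~\ref{lem:shadow}, the expected size of $\Sh_\ell$ is at most $2^t\exp(12u\ell/C)\le2^{t+u\ell}$.
\end{proof}

For $0<\tau\le1/2$ and $L=\log(s/\tau)$, let $T_d(s,\tau)$ denote a bound of the form
\[
T_2(s,\tau)=2^{O(L\log(L/\tau)\sqrt{\log L})},\qquad T_d(s,\tau)=2^{O(L^d\sqrt{\log L})}\quad(d\ge3).
\]
Since $\log(L/\tau)=O(L)$, the second expression also bounds $T_2$. The next corollary therefore proves Result~\ref{res:boost}.

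\begin{corollary}\label{cor:kernel}
Fix $d\ge2$ and let $T=T_d(s,\tau)$. Given a source for $\psi$, with $\poly(n)T$ gates and calls we can output a circuit for the kernel $Q(x,y)\in[-T,T]$ of a contraction. For each fixed depth-$d$ circuit $g$ of size at most $s$, with probability at least $0.9$ we have $|\ip g{\psi-Q\psi}|\le\tau$.
\end{corollary}

\begin{proof}
Let $w=\lceil\log(64s/\tau^2)\rceil$. Replace each bottom gate of $g$ on more than $w$ variables by its more likely value. The resulting circuit $\tilde g$ satisfies $\|g-\tilde g\|\le2\sqrt{s2^{-w}}\le\tau/4$. Take $W=(Cw)^{d-1}$ and
\[
t=\lceil\log W+(d-2)\log(2s+1)+\log(2/\tau)\rceil .
\]
For large $C$ we have $t\le W$, so $\tilde g$ is tame by Lemma~\ref{lem:tame}. Theorem~\ref{thm:boost} gives $|\ip{\tilde g}{\psi-Q\psi}|\le\tau/2$. Passing back to $g$ costs at most $\tau/2$, since $\|\psi-Q\psi\|\le2$. Finally $W=O(L^{d-1})$ and $t=O(L)$, and for $d=2$ we have $t=O(\log(L/\tau))$.
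\end{proof}

\subsection{Agnostic learning of DNFs and constant-depth circuits}

\begin{theorem}\label{thm:agnostic}
Fix $d\ge2$ and let $\varepsilon,\delta\in(0,1/2]$. Phase states of depth-$d$ circuits of size at most $s$ can be learned agnostically in time $\poly(n,\log(1/\delta))\cdot T_d(s,\varepsilon)$.
\end{theorem}

\begin{proof}
We may assume $\opt\ge\varepsilon$, since otherwise any output is valid. Apply Corollary~\ref{cor:kernel} with $\tau=\varepsilon^2/40$, and suppose it succeeds for an optimal circuit $g$. Then
\[
a:=\|Q\psi\|\ge|\ip g{Q\psi}|\ge\sqrt\opt-\tau\ge\sqrt\varepsilon/2 .
\]
The vector $h=Q^\dagger Q\psi$ satisfies $\ip\psi h=a^2$ and $\|h\|\le a$. We compute an approximation to it.

\emph{Sampling rows.}
With $q_x=Q(x,\cdot)$ we have $h=\E_x[\ip{q_x}\psi\,q_x]$, and each term has norm at most $T^2$. Draw $m=\lceil100T^4/\tau^2\rceil$ uniform points $x_j$. Set $c_j=\ip{q_{x_j}}\psi$ and $h_1=\frac1m\sum_jc_jq_{x_j}$. Then $\E\|h_1-h\|^2\le T^4/m$, so $\|h_1-h\|\le\tau$ with probability at least $0.99$. In that case $\|h_1\|\ge a^2-\tau\ge\varepsilon/5$, and hence $\max_j|c_j|\ge\varepsilon/(5T)$.

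\emph{Parameter learning.}
As in~\cite{ADGO}, we recover the coefficients up to a common phase by polarization. For an explicit function $u$ with $|u|\le1$, multiply $\psi$ pointwise by $\bar u$ and project onto the uniform superposition. This succeeds with probability $|\ip u\psi|^2$. Taking $u=(q_{x_j}+\omega q_{x_l})/(2T)$ for the four fourth roots of unity $\omega$, we estimate every product $c_j\overline{c_l}$. Any accuracy $1/\poly(T/\varepsilon)$ takes time $\poly(n,T/\varepsilon)$.

Choose $l$ with the largest estimate of $|c_l|^2$. Then $|c_l|\ge\varepsilon/(10T)$, so we can estimate every $c_j\overline{c_l}/|c_l|$ to within $\tau/T$. Using these estimates in place of the $c_j$ gives an explicit function $h_2$ within $2\tau$ of $h$, up to a global phase.

\emph{The output.}
We have
\[
\frac{|\ip\psi{h_2}|}{\|h_2\|}\ge\frac{a^2-2\tau}{a+2\tau}\ge a-\frac{4\tau}a\ge\sqrt\opt-\frac\varepsilon4 .
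\]
So the normalized state has fidelity at least $\opt-\varepsilon/2$ with $\ket\psi$. Also $|h_2|\le2T^2$ pointwise and $\|h_2\|\ge a^2-2\tau\ge\varepsilon/5$. The state can therefore be prepared from the uniform superposition by postselection, in expected time $\poly(n,T/\varepsilon)$.

One run succeeds with probability at least $0.8$. Make $O(\log(1/\delta))$ runs and discard those whose estimated $\|h_2\|$ is below $\varepsilon/10$. Estimate the remaining fidelities to within $\varepsilon/4$ by SWAP tests, and output the best state.
\end{proof}

\subsection{PAC learning of depth-3 circuits and beyond}

The case $d=2$ of the next theorem covers depth-3 circuits and thresholds of DNFs. The theorem proves Result~\ref{res:pac}.

\begin{theorem}\label{thm:pac}
Fix $d\ge2$, let $\varepsilon,\delta\in(0,1/2]$, and put $L=\log(s/\varepsilon)$. Given uniform quantum examples of $f\in\TAC^0_d(s)$, with probability at least $1-\delta$ one can output a classical circuit of error at most $\varepsilon$ in time
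\[
\poly(n,\log(1/\delta))\cdot2^{O(L^d\sqrt{\log L})}.
\]
\end{theorem}

The proof combines the discriminator argument of Hajnal et al.~\cite{HMP} with potential-based boosting in the style of~\cite{KK,Fel}. The weak hypotheses are rows of $Q$.

\begin{proof}
Write $f=\sign(\sum_{j=1}^mg_j-\vartheta)$, where $m\le s$ and the $g_j$ are $\pmo$-valued depth-$d$ circuits. We may take $\vartheta$ to be an integer of parity opposite to $m$ with $|\vartheta|\le m+1$. Then $f\cdot(\sum_jg_j-\vartheta)\ge1$ everywhere. Multiply by a weight function $\omega:\pmo^n\to[0,1]$ and average. This shows that some $g\in\{1,g_1,\dots,g_m\}$ satisfies
\begin{equation}\label{eq:disc}
|\ip g{f\omega}|\ge\frac{\E\omega}{2s+1}.
\end{equation}

We maintain an explicit real function $h$, initially zero, and use the weight $\omega=\clip_1(1-fh)$. Measuring quantum examples gives classical examples, from which we estimate $\E\omega$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, we output $\sign(h)$. Its error is at most $\Pr[fh\le0]\le\E\omega\le\varepsilon$. Otherwise $\E\omega\ge\varepsilon/2$, and we update $h$ as follows.

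\emph{Finding a weak hypothesis.}
The value $\omega(x)$ can be computed from $x$ and its label. So we can multiply the amplitudes of a quantum example by $\omega$, and then project the label qubit onto $(\ket0-\ket1)/\sqrt2$. This is a source for $\psi=f\omega/\sqrt2$. By~\eqref{eq:disc}, $|\ip g\psi|\ge2\tau$, where $\tau=\varepsilon/(20s)$.

Apply Corollary~\ref{cor:kernel}. With probability at least $0.9$,
\[
\E_x|(Q\psi)(x)|\ge|\ip g{Q\psi}|\ge\tau .
\]
Since $|Q\psi|\le T$ pointwise, a uniform $x$ then has $|(Q\psi)(x)|\ge\tau/2$ with probability at least $\tau/(2T)$. For such an $x$, one of the two functions $q=\pm Q(x,\cdot)/T$ satisfies $\ip q{f\omega}\ge\tau/(2T)$.

We repeat the choice of $Q$ and $x$, and check the candidates on classical examples. With high probability this yields an explicit $q:\pmo^n\to[-1,1]$ with $\ip q{f\omega}\ge\alpha:=\tau/(4T)$.

\emph{Progress.}
Replace $h$ by $h+\alpha q$. The potential $\E\Gamma_1(1-fh)$ is nonnegative and starts at $1/2$. The update lowers it by at least $\alpha\ip q{f\omega}-\alpha^2/2\ge\alpha^2/2$. So there are at most $1/\alpha^2$ updates.

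By~\eqref{eq:kernel}, each $q$ is computed from its own stored cells and makes no reference to $h$. The circuit for $h$ therefore grows only additively. The total time is $\poly(n,T/\tau,\log(1/\delta))$, and $T=T_d(s,\tau)=2^{O(L^d\sqrt{\log L})}$.
\end{proof}

\end{document}
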